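# A Short Proof of Finite-Horizon Separation of Control and Scheduling under Denial-of-Service Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit a zero-sum game introduced by Lu and Quevedo. A remote controller regulates a linear Gaussian plant under a quadratic cost and decides when a sensor should send its Kalman estimate over a lossy link. A jammer, which sees only the acknowledgments, can pay to lower the reception probability. For a finite horizon, their separation theorem gives a Nash equilibrium that combines the usual linear feedback with the solution of a finite game of complete information. We give a short proof of this theorem that needs no dynamic programming over the continuous state. It rests on two observations: the controller learns nothing about the plant after its last packet, and the contents of the packets can serve the schedule only as a lottery. Policies may be randomized, and an example shows that this is necessary.

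## 1 Introduction

When a feedback loop is closed over a wireless link, each measurement has a price and may be jammed. The designer must then choose both the plant input and the transmission times, against an opponent who reacts to those choices.

Lu and Quevedo [9] model this conflict as a zero-sum stochastic game in which the controller is also the scheduler. The game has continuous and discrete states, and the controller knows more than the attacker. Their main result [9, Theorem 4] is that, over a finite horizon, the game nevertheless splits into a standard regulator and a finite game played on the error covariance. Their proof runs a dynamic program for each player. It uses three conditional-moment identities to remove the state estimate, takes the optimal input from [4] and the cost formula from [8], and invokes Kakutani's fixed-point theorem.

Separation has a long history in problems without a strategic attacker. Measurements requested by the controller are treated in [10, 15, 5]. Schedulers at the sensor are treated by Molin and Hirche [11] and, under random jamming, by Wang, Gao and Hirche [14]. The last of these papers completes the square and then transfers a schedule from one control law to another by writing it in terms of the primitive noises. Among games, the closest work is that of Huang, Xiong and Zhu [6], who use two dynamic programs in a model where both players receive the same observations. None of these results covers the game of [9].

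The difficulty is that the schedule may depend on the data received. The packet arrivals are then correlated with the noise and influenced by the inputs, so formulas for a fixed schedule cannot simply be averaged. We deal with this by conditioning in two opposite ways.

- With all coin flips fixed, everything the controller knows was already determined at its last reception. This gives the law of the estimation error under every pair of policies.
- With the plant noise and the controller's coins fixed, any schedule is a function of the acknowledgments alone. A data-dependent schedule is therefore just a mixed strategy of the finite game.

The remaining tools are classical: completion of squares [2, Chapter 8] and Shapley's recursion [13]. The first observation has a precursor in Huang and Zhu [7, Lemma 1], where all decisions between two measurements are made at the earlier one. The second combines the use of primitive noises in [14] with Aumann's view of a mixed strategy as a random pure strategy [3].

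This paper makes three contributions, all for a finite horizon and randomized policies: (1) a short proof of the whole separation theorem; (2) a converse, stating that every equilibrium uses the linear feedback almost surely and induces an equilibrium of the finite game; (3) explicit transmission and attack probabilities when the prices of both actions are nonnegative. The only results quoted are the orthogonality property of the ordinary Kalman filter and the minimax theorem for $2\times2$ matrices. The infinite-horizon statements of [9] are separate results and are not treated here.

Section 2 gives the model and the law of the estimation error. Section 3 states and proves the theorem. Section 4 solves the stage game, Section 5 works through an example, and Section 6 concludes.

## 2 Problem formulation

We write $\|x\|_S^2=x^\top Sx$.

### 2.1 System model

The plant is
$$
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k. \tag{1}
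$$
The vectors $x_0$, $w_k$, $v_k$ are independent and zero-mean Gaussian, with covariances $P_0^s$, $Q>0$ and $R>0$. We denote their collection by $\omega$.

As in [9], the sensor knows the applied inputs and runs the Kalman filter
$$
\hat x_k^s=A\hat x_{k-1}^s+Bu_{k-1}+L_kz_k,\qquad \hat x_0^s=0, \tag{2}
$$
with gain $L_k$ and innovation $z_k=y_k-C(A\hat x^s_{k-1}+Bu_{k-1})$. The innovation and the error $\tilde x_k=x_k-\hat x_k^s$ satisfy
$$
z_k=C(A\tilde x_{k-1}+w_{k-1})+v_k,\qquad \tilde x_k=A\tilde x_{k-1}+w_{k-1}-L_kz_k .
$$
The inputs have cancelled, so $z_k$ and $\tilde x_k$ are the same functions of $\omega$ as in the uncontrolled plant. The following standard property [1] therefore holds for any inputs.

**(KF)** The error $\tilde x_j$ has law $\mathcal N(0,P_j^s)$, where $P_j^s$ is deterministic. The vectors $(z_1,\dots,z_j),\ \tilde x_j,\ w_j,\ w_{j+1},\dots$ are mutually independent.

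At time $k$ the controller either requests the packet $\hat x_k^s$ ($\nu_k=1$) or does not ($\nu_k=0$). We set $\gamma_k=1$ if the packet arrives and $\gamma_k=0$ otherwise. The controller's information is
$$
\mathcal I_k^c=(\nu_i,\ \gamma_i,\ \gamma_i\hat x_i^s)_{0\le i\le k}.
$$

### 2.2 Model of the adversary

The attacker overhears the acknowledgments, so its information is $\mathcal I_k^a=(\gamma_0,\dots,\gamma_k)$. It either jams ($a_k=1$) or stays silent ($a_k=0$). The reception probability $r(\nu,a)$ is given by
$$
r(0,a)=0,\qquad r(1,0)=\lambda,\qquad r(1,1)=\lambda_a<\lambda . \tag{3}
$$

We represent the coin flips of the controller, the attacker and the channel by three sequences $\theta=(\theta^c,\theta^a,\theta^\gamma)$. Their entries are uniform on $[0,1)$ and are independent of each other and of $\omega$. Stage $k$ is played as follows:
$$
\begin{aligned}
\nu_k&=\pi_k^\nu(\mathcal I_{k-1}^c,\theta^c), & a_k&=\pi_k^a(\mathcal I_{k-1}^a,\theta^a),\\
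\gamma_k&=\mathbf 1\{\theta_k^\gamma<r(\nu_k,a_k)\},\qquad & u_k&=\pi_k^u(\mathcal I_k^c,\theta^c).
\end{aligned} \tag{4}
$$
The policies $\pi^c=(\pi^\nu,\pi^u)$ and $\pi^a$ are arbitrary Borel maps. No linearity, Markov property or moment bound is imposed on them.

### 2.3 State estimation

Let $f(P)=APA^\top+Q$. Starting from $\bar x_0=0$ and $X_0=\operatorname{cov}(x_0)$, define
$$
(\hat x_k,P_k)=\begin{cases}(\hat x_k^s,P_k^s),&\gamma_k=1,\\ (\bar x_k,X_k),&\gamma_k=0,\end{cases}
\qquad
\begin{aligned}\bar x_{k+1}&=A\hat x_k+Bu_k,\\ X_{k+1}&=f(P_k).\end{aligned} \tag{5}
$$
In particular $\hat x_0=\hat x_0^s$ and $P_0=P_0^s$, which agrees with the initialization in [9].

**Proposition 1.** *Under any pair of policies, the conditional law of $x_k-\hat x_k$ given $(\mathcal I_k^c,\theta)$ is $\mathcal N(0,P_k)$.*

**Proof.** For $0\le j\le k$, let $E_j$ be the event that $j$ is the last reception time up to $k$. The case of no reception is included in $E_0$. Put $Z_j=(\theta,z_1,\dots,z_j)$.

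Running (2) and (4) forward computes $\mathcal I_j^c$ from $Z_j$. At each later time $i$, (4) computes $\nu_i$ and $\gamma_i$ from $(\mathcal I^c_{i-1},\theta)$, and if $\gamma_i=0$ this yields $\mathcal I_i^c$. The computation thus needs no further innovation until another packet arrives. Hence $Z_j$ determines whether $E_j$ occurs, and on $E_j$ it determines $\mathcal I_k^c$.

On $E_j$, equations (1) and (5) give $P_k=f^{k-j}(P_j^s)$ and
$$
x_k-\hat x_k=A^{k-j}\tilde x_j+\sum_{i=j}^{k-1}A^{k-1-i}w_i . \tag{6}
$$
By (KF), the right side of (6) is independent of $Z_j$ and has law $\mathcal N(0,f^{k-j}(P_j^s))$. For every Borel function $\varphi\ge0$ we therefore have
$$
\mathbb E\big[\mathbf 1_{E_j}\,\varphi(\mathcal I_k^c,\theta,x_k-\hat x_k)\big]
=\mathbb E\Big[\mathbf 1_{E_j}\int\varphi(\mathcal I_k^c,\theta,e)\,\mathcal N(0,P_k)(de)\Big].
$$
Summing over $j$ proves the claim. ∎

**Remark 2.** One may also let the sensor filter $y_0$. Then $z_0=y_0$ joins the innovations, and "no reception yet" becomes an event of its own. This event, and $\mathcal I^c_k$ on it, are determined by $\theta$. On it, (6) holds with $j=0$ and with $x_0$ in place of $\tilde x_0$. The proofs are otherwise unchanged.

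## 3 Co-design of control and scheduling

### 3.1 The partially observable game and the finite game

Fix a finite horizon $K$, weights $W,U>0$, and prices $c_s,c_a$. In the game $\mathcal G$, the controller minimizes and the attacker maximizes
$$
J(\pi^c,\pi^a)=\frac1K\,\mathbb E\Big[\sum_{k=0}^{K-1}\big(\|x_k\|_W^2+\|u_k\|_U^2+c_s\nu_k-c_aa_k\big)+\|x_K\|_W^2\Big], \tag{7}
$$
which may equal $+\infty$. A Nash equilibrium is a saddle point of $J$.

Set $S_K=W$ and, for $k=K-1,\dots,0$,
$$
\begin{aligned}
G_k&=B^\top S_{k+1}B+U, & F_k&=G_k^{-1}B^\top S_{k+1}A,\\
M_k&=F_k^\top G_kF_k,\qquad & S_k&=A^\top S_{k+1}A+W-M_k .
\end{aligned}
$$
This is the usual Riccati recursion. Expanding both sides shows that, for all $x$ and $u$,
$$
\|x\|_W^2+\|u\|_U^2+\|Ax+Bu\|_{S_{k+1}}^2=\|x\|_{S_k}^2+\|u+F_kx\|_{G_k}^2 . \tag{8}
$$
Taking $u=-F_kx$ shows inductively that $S_k>0$ and $G_k>0$.

Define the scheduling cost
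$$
\tilde J(\pi^c,\pi^a)=\mathbb E\sum_{k=0}^{K-1}\ell_k,\qquad \ell_k=\operatorname{tr}(M_kP_k)+c_s\nu_k-c_aa_k .
$$
The sum is a function of the binary sequence $(\nu_k,a_k,\gamma_k)_{k<K}$ alone, so $\tilde J$ is bounded.

Let $\tilde{\mathcal G}$ be the game with cost $\tilde J$ in which each player chooses its binary action from the past acknowledgments and its own coins. Its state is $X_k$, which equals $f(P_{k-1})$ for $k\ge1$ and evolves by (3) and (5). This state takes finitely many values and is known to both players. Thus $\tilde{\mathcal G}$ is a finite stochastic game of complete information. The attacker has the same policies in $\mathcal G$ and in $\tilde{\mathcal G}$.

### 3.2 Separation of scheduling and control

The following is [9, Theorem 4], with the equivalence of the two games spelled out in both directions.

**Theorem 3.** *Let $K$ be finite, and allow the randomized policies (4).*

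*(a) The game $\mathcal G$ has a Nash equilibrium in which*
$$
u_k=-F_k\hat x_k \tag{9}
$$
*and in which $\nu_k$ and $a_k$ are drawn with probabilities that depend only on $(P_{k-1},P_k^s,k)$. At $k=0$ these probabilities are constants.*

*(b) With the input fixed by (9), the problem*
$$
\min_{\pi^\nu}\max_{\pi^a}\ \mathbb E\sum_{k=0}^{K-1}\Big(\operatorname{tr}\big((A^\top S_{k+1}A+W-S_k)P_k\big)+c_s\nu_k-c_aa_k\Big) \tag{10}
$$
*has a saddle point, and each of its saddle points is a Nash equilibrium of $\mathcal G$.*

*(c) The games $\mathcal G$ and $\tilde{\mathcal G}$ are equivalent in the following sense. Each controller policy $\pi^c$ of $\mathcal G$ has a counterpart $\sigma$ in $\tilde{\mathcal G}$ with $\tilde J(\pi^c,\cdot)=\tilde J(\sigma,\cdot)$. Every saddle point of $\tilde{\mathcal G}$, combined with (9), is a Nash equilibrium of $\mathcal G$. Conversely, at every Nash equilibrium $(\pi^c,\pi^a)$ of $\mathcal G$, (9) holds almost surely and $(\sigma,\pi^a)$ is a saddle point of $\tilde{\mathcal G}$.*

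The equilibrium in (a) is stationary in the sense of [9], where $k$ is one of the arguments of the policy.

**Proof.** *Step 1: splitting the cost.* Apply (8) to $(x_k,u_k)$. Since $w_k$ has mean zero and is independent of this pair,
$$
\mathbb E\big[\|x_k\|_W^2+\|u_k\|_U^2+\|x_{k+1}\|_{S_{k+1}}^2\big]
=\mathbb E\|x_k\|_{S_k}^2+\operatorname{tr}(S_{k+1}Q)+\mathbb E\|u_k+F_kx_k\|_{G_k}^2 .
$$
By Proposition 1, the last term equals $\mathbb E\|u_k+F_k\hat x_k\|_{G_k}^2+\mathbb E\operatorname{tr}(M_kP_k)$. Substitute this identity into (7) for $k=K-1,\dots,0$ in turn. Its terms are nonnegative and none is cancelled, so infinite values are harmless. For every pair of policies we obtain
$$
KJ=\kappa+\tilde J+\Delta,\qquad \Delta=\sum_{k=0}^{K-1}\mathbb E\|u_k+F_k\hat x_k\|_{G_k}^2\ \ge 0, \tag{11}
$$
where $\kappa=\mathbb E\|x_0\|_{S_0}^2+\sum_{k<K}\operatorname{tr}(S_{k+1}Q)$ is a constant. Moreover, $\Delta=0$ exactly when (9) holds almost surely.

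*Step 2: the data act as a lottery.* Fix $\pi^c$. Given $(\omega,\theta^c)$ and any binary string $(g_0,\dots,g_{k-1})$, run the plant, the sensor and the controller with the receptions forced to be $\gamma_i=g_i$. Call the resulting request at time $k$ $s(g_0,\dots,g_{k-1})$. This defines a random element $s$ of the finite set of maps from binary strings of length less than $K$ to $\{0,1\}$.

The map $s$ is a function of $(\omega,\theta^c)$ whose construction does not involve $\pi^a$. It is therefore independent of $(\theta^a,\theta^\gamma)$, and against any attacker the actual play satisfies $\nu_k=s(\gamma_0,\dots,\gamma_{k-1})$. Let $\sigma$ be the policy of $\tilde{\mathcal G}$ that draws a map with the law of $s$ and follows it. Against any $\pi^a$, the sequence $(\nu_k,a_k,\gamma_k)_{k<K}$ has the same law under $\sigma$ as under $\pi^c$. Hence $\tilde J(\pi^c,\cdot)=\tilde J(\sigma,\cdot)$.

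*Step 3: matching the equilibria.* By Step 2, the infimum $m(\pi^a)$ of $\tilde J(\cdot,\pi^a)$ is the same over three nested classes: the policies of $\tilde{\mathcal G}$ combined with (9), all policies that use (9), and all policies. Consequently, (11) gives
$$
\inf_{\pi^c}KJ(\pi^c,\pi^a)=\kappa+m(\pi^a). \tag{12}
$$

Let $(\pi^c,\pi^a)$ be a saddle point of (10) or of $\tilde{\mathcal G}$, with input (9). Then $KJ(\pi^c,\cdot)=\kappa+\tilde J(\pi^c,\cdot)$ is largest at $\pi^a$, where it equals $\kappa+m(\pi^a)$. By (12), the pair is a Nash equilibrium of $\mathcal G$.

Conversely, at a Nash equilibrium $(\pi^c,\pi^a)$, equations (11) and (12) give $\tilde J+\Delta=m(\pi^a)\le\tilde J$. So $\Delta=0$ and $\tilde J=m(\pi^a)$. For any attack policy $\beta$,
$$
\kappa+\tilde J(\pi^c,\beta)\le KJ(\pi^c,\beta)\le KJ(\pi^c,\pi^a)=\kappa+\tilde J(\pi^c,\pi^a).
$$
Thus $(\sigma,\pi^a)$ is a saddle point of $\tilde{\mathcal G}$.

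*Step 4: existence.* Put $V_K=0$. For $k=K-1,\dots,0$, let $H_k(P)=\operatorname{tr}(M_kP)+V_{k+1}(f(P))$, and let $V_k(X)$ be the value of the $2\times2$ game
$$
\Gamma_{k,X}(\nu,a)=c_s\nu-c_aa+r(\nu,a)H_k(P_k^s)+\big(1-r(\nu,a)\big)H_k(X). \tag{13}
$$
Every matrix game has a saddle point in mixed actions [12]. Choose one for (13), and let $p_k(X)$ and $q_k(X)$ be its probabilities of $\nu=1$ and $a=1$.

Under any policies, $\theta_k^\gamma$ is independent of $(X_k,\nu_k,a_k)$, so
$$
\mathbb E\big[\ell_k+V_{k+1}(X_{k+1})\big]=\mathbb E\,\Gamma_{k,X_k}(\nu_k,a_k). \tag{14}
$$
Suppose the controller uses (9) and $\nu_k=\mathbf 1\{\theta_k^c<p_k(X_k)\}$ at every stage. Whatever the attack policy, $\theta_k^c$ is independent of $(X_k,a_k)$, so the right side of (14) is at most $\mathbb EV_k(X_k)$. Summing over $k$ gives $\tilde J\le V_0(X_0)$. In the same way, the attack $a_k=\mathbf 1\{\theta_k^a<q_k(X_k)\}$ gives $\tilde J\ge V_0(X_0)$ against every controller policy.

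These two policies form a saddle point of both (10) and $\tilde{\mathcal G}$, and they have the form required in (a). By Step 3 they are a Nash equilibrium of $\mathcal G$, whose value is $(\kappa+V_0(X_0))/K$. ∎

**Remark 4.** The saving over [9] comes from the fact that (11) holds before either player optimizes. No value function involves the state estimate, so the estimate never has to be eliminated, and the attacker's belief about the plant is never needed. The transfer of schedules between control laws used in [14] is also unnecessary, because Step 2 discards the data.

**Remark 5.** The placement of the scheduler matters in Proposition 1. If the sensor chose $\nu_k$ from its current estimate, then $E_j$ could depend on innovations after time $j$, and it need not be independent of the right side of (6).

## 4 Solution of the stage game

The game (13) can be solved by inspection, which removes the appeal to the minimax theorem when the prices are nonnegative. Write $D=H_k(X)-H_k(P_k^s)$ for the benefit of a reception, and put $\delta=\lambda-\lambda_a>0$. The pure equilibria of the analogous game with $\lambda=1$ and $\lambda_a=0$ are analyzed in [6, Proposition 1], which also notes that they can fail to exist.

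**Proposition 6.** *If $c_s,c_a\ge0$, a saddle point of (13) is*
$$
(p_k(X),q_k(X))=\begin{cases}
(0,0), & \lambda D\le c_s,\\[2pt]
(1,0), & \lambda D>c_s,\ \ \delta D\le c_a,\\[2pt]
(1,1), & \lambda_aD\ge c_s,\ \ \delta D>c_a,\\[2pt]
\Big(\dfrac{c_a}{\delta D},\ \dfrac{\lambda D-c_s}{\delta D}\Big), & \lambda_aD<c_s<\lambda D,\ \ \delta D>c_a .
\end{cases}
$$

**Proof.** With probabilities $(p,q)$, the expected payoff is
$$
H_k(X)+p(c_s-\lambda D)-qc_a+pq\,\delta D .
$$
Its slope in $p$ is $c_s-\lambda D+q\delta D$, and its slope in $q$ is $p\delta D-c_a$. In the first three cases, the signs of these slopes at the listed point show that $p$ minimizes and $q$ maximizes over $[0,1]$. In the last case, both listed numbers lie in $[0,1]$ and both slopes vanish. The four cases are exhaustive. ∎

## 5 Numerical example

Take a scalar plant with $A=B=C=Q=W=U=P_0^s=1$, $R=2$ and $K=2$. Let $\lambda=0.8$, $\lambda_a=0.4$, $c_s=0.3$ and $c_a=0.1$. Then
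$$
M_1=0.5,\quad S_1=1.5,\quad M_0=0.9,\quad S_0=1.6,\quad \kappa=4.1,\quad X_1=2,\quad P_1^s=1 .
$$
The stage game at $k=1$ is:

| $\Gamma_{1,X_1}$ | $a=0$ | $a=1$ |
|---|---|---|
| $\nu=0$ | $1$ | $0.9$ |
| $\nu=1$ | $0.9$ | $1$ |

Each player acts with probability $1/2$, and $V_1(X_1)=0.95$. At $k=0$ we have $D=0$, so neither player acts and $V_0(X_0)=1.85$. The value of $\mathcal G$ is $(4.1+1.85)/2=2.975$.

Now suppose the controller does not randomize. Since $\hat x_0^s=0$, its request $\nu_1$ is a function of $\gamma_0$, so the attacker can play $a_0=0$ and $a_1=\nu_1$. This gives $\tilde J\ge1.9$, and then $J\ge3$ by (11). No deterministic controller policy is therefore part of an equilibrium, and the existence claim of the separation theorem requires randomized policies.

## 6 Conclusions

For a finite horizon and randomized policies, the separation theorem of Lu and Quevedo follows from a cost identity that holds for all policies. Conditioning at the last reception proves the identity, and fixing the plant noise turns every schedule into a mixed strategy of a finite game. That game is solved by a recursion of $2\times2$ matrix games. An infinite-horizon version of the argument would also need bounds on the terminal terms and an existence proof for the average-cost game.
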